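\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=30mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{\textbf{Primal-dual interior-point algorithm for complementarity problems that competes with the best algebraic transformation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which algebraic transformation gives an interior point method its best complexity. We transform the complementarity condition before perturbing it, so that each transformation has its own central path and its own handicap. Our main algorithm builds a transformation while it runs, and solves every sufficient linear complementarity problem of size $L$ with $K^*\poly(L)$ Newton systems, where $K^*$ is the infimum of these handicaps. We have $K^*\le\sqrt{n(1+4\kappa^*)}$, where $\kappa^*$ is the optimally rescaled handicap of E.-Nagy and V\'egh.\\
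The gain can be exponential: we give matrices with $K^*\le 40$ and $\kappa^*=2^{\Omega(n)}$, for which following any weighted classical central path takes $2^{\Omega(n)}$ steps for some right-hand side.
\end{abstract}

\section{Introduction}

Since Karmarkar's work in 1984 \cite{karmarkar}, interior point methods (IPMs) have been carried from linear programming to convex quadratic programming and to the linear complementarity problem (LCP), which contains both. In 1991, Kojima et al.\ \cite{kmny} showed that the central path $xz=\mu e_n$ of an (LCP) can be followed in $O((1+\kappa)\sqrt n\log\frac1\epsilon)$ iterations, where $\kappa$ is the handicap of the matrix. V\"aliaho \cite{valiaho} proved that the matrices of finite handicap are exactly the sufficient ones. In 2011, de Klerk and E.-Nagy \cite{deklerk} showed that $\kappa$ can be exponential in the size of the input.

In 2003, Darvay \cite{darvay} obtained a new direction by applying Newton's method to $\psi(xz/\mu)=\psi(e_n)$ with $\psi(t)=\sqrt t$. Later, Darvay et al.\ \cite{dpt} used $t-\sqrt t$, Kheirfam and Nasrollahi \cite{kn} used the powers of $\sqrt t$, and Ill\'es et al.\ \cite{irt} treated a whole class of functions for sufficient matrices. In 2024, Kraria, Merikhi and Benterki \cite{kmb} studied the family $t^{r/2}$ for linearly constrained convex optimization, in order to find the member with the best complexity. Their bound is smallest for $r=1$. All these functions leave the central path unchanged, and none of these works improves the order of the classical bound.

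Recently, two papers reduced the dependence on the handicap by other means. E.-Nagy and V\'egh \cite{nv} gave an algorithm that is polynomial in the input size and in $\kappa^*$, the infimum of the handicap over all positive row scalings. They alternate runs of an IPM with ellipsoid updates of the scaling. Ma, V\'egh and Vladu \cite{mvv} improved the linear dependence on $\kappa$, by showing that centering steps converge at a rate which does not depend on it.

In this paper, we take up the question of \cite{kmb} for a much larger family. We replace the condition $x_iz_i=0$ by $\psi_i(x_i,z_i)=0$, where each $\psi_i$ is monotone and homogeneous, and we perturb it afterwards. Row scalings correspond to the case $\psi_i=\sqrt{c_ix_iz_i}$. We attach a handicap $K(\psi)$ to each transformation and prove three results.
\begin{itemize}
\item One algorithm competes with all transformations. It solves a sufficient (LCP) of size $L$ with $K^*\poly(L)$ Newton systems, where $K^*=\inf_\psi K(\psi)$, without being given $\psi$ or $K^*$ (Theorems \ref{th2} and \ref{th3}).
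\item The choice of transformation can matter exponentially. For an explicit family of matrices, $K^*\le40$ and $\kappa^*=2^{\Omega(n)}$, and no method that stays near a classical central path with given weights is polynomial, whatever directions it uses (Theorem \ref{th4}).
\item For the parametric transformation $(x^rz)^{1/(r+1)}$, one full Newton step per update is enough. It gives $O(r\,n^{1/(r+1)}\log\frac1\epsilon)$ iterations on problems that are accretive in the $\ell_{r+1}$ norm. The case $r=1$ is the classical bound for monotone problems (Theorem \ref{th1}).
\end{itemize}
Thus the class of problems solved with polynomially many Newton systems is strictly larger than the class with polynomially bounded $\kappa^*$. We work in exact real arithmetic, with logarithms and exponentials.

The rest of the paper has four sections. Section \ref{s2} defines the transformations and their handicaps. Section \ref{s3} gives the search directions and two algorithms. Section \ref{s4} contains the proofs, and Section \ref{s5} concludes.

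\section{Central path method for a transformed complementarity condition}\label{s2}

Let $\cF$ be an affine subspace of dimension $n$ in $\R^n\times\R^n$, and let $\cL$ be the linear subspace parallel to it. We consider the problem
\begin{equation*}\label{CP}
(x,z)\in\cF,\qquad x\ge0,\quad z\ge0,\qquad xz=0.\tag{CP}
\end{equation*}
Operations on vectors are componentwise, and $e_n$ is the vector of ones. The (LCP) is the case $\cF=\{z=Mx+q\}$. If $f$ is a convex quadratic function and $A$ has full row rank, the optimality conditions of $\min\{f(x):Ax=b,\ x\ge0\}$ are the case
\[
\cF=\{(x,z):Ax=b,\ A^Ty+z=\nabla f(x)\text{ for some }y\}.
\]
We do not treat a general $f$. For such $f$, the linearized step used in \cite{kmb} gives $A^Ty_++z_+=\nabla f(x)+\nabla^2f(x)\Delta x$, which need not equal $\nabla f(x_+)$.

A point of $\cF$ is \emph{strictly feasible} if $x,z>0$. It is an \emph{$\epsilon$-solution} if, in addition, $\|\min(x,z)\|_\infty\le\epsilon$. We take $0<\epsilon\le1$. Except in Theorem \ref{th3}, a strictly feasible point $(x^{(0)},z^{(0)})$ is given, and its components lie in $[1/\omega,\omega]$.

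A \emph{transformation} is a family $\psi=(\psi_1,\dots,\psi_n)$ of positive functions on $]0,\infty[^2$ that are homogeneous of degree one and nondecreasing in each argument. Equivalently,
\begin{equation}\label{form}
\psi_i(a,b)=\sqrt{ab}\,\exp\Bigl(-g_i\bigl(\log\tfrac ba\bigr)\Bigr),
\end{equation}
where $g_i$ is $\frac12$-Lipschitz. For $u,v>0$, we have
\begin{equation}\label{mono}
\min(u,v)\,\psi_i(a,b)\le\psi_i(ua,vb)\le\max(u,v)\,\psi_i(a,b).
\end{equation}
We write $\psi(x,z)$ for the vector $(\psi_i(x_i,z_i))_i$, and we put
\[
\sigma(\psi)=\max_i\psi_i(1,1)\big/\min_i\psi_i(1,1).
\]

Throughout, $r\ge1$ is a real parameter and $p=r+1$. We say that $\psi$ has \emph{order $r$} if every $g_i$ is $(\frac12-\frac1p)$-Lipschitz. Then multiplying one argument by $\lambda\ge1$ multiplies $\psi_i$ by at least $\lambda^{1/p}$. Hence $\psi_i$ extends continuously by zero to the axes, and $xz=0$ is equivalent to $\psi(x,z)=0$. The \emph{central path of $\psi$} is defined by
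\[
(x,z)\in\cF,\qquad x,z>0,\qquad\psi(x,z)=\mu e_n.
\]
Order $1$ gives exactly the weighted classical paths. The simplest example of order $r$ is
\[
\pi_r(a,b)=(a^rb)^{1/p}
\]
in every coordinate. In linear programming, its path for $r>1$ is that of an inverse barrier \cite{hrt}.

For $(a,b)\in\cL$, let $I_+=\{i:a_ib_i>0\}$ and $I_-=\{i:a_ib_i<0\}$. For $1\le s\le\infty$, we define the \emph{handicap} $K_s(\psi)$ as the least $K\ge1$ such that
\begin{equation}\label{handicap}
\bigl\|\psi(|a|,|b|)_{I_-}\bigr\|_s\le K\,\bigl\|\psi(|a|,|b|)_{I_+}\bigr\|_s\qquad\text{for all }(a,b)\in\cL.
\end{equation}
An empty vector has norm zero, and $K_s(\psi)=\infty$ if there is no such $K$. We put
\[
K(\psi)=K_\infty(\psi)\le n^{1/s}K_s(\psi),\qquad K^*=\inf_\psi K(\psi).
\]
The number $K^*$ is invariant under positive diagonal scalings of $x$ and of $z$. The classical handicap is given by $1+4\kappa=K_2(\pi_1)^2$. Taking $\psi_i=\sqrt{c_iab}$ with $c>0$, we get
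\begin{equation}\label{compare}
K^*\le\sqrt{n(1+4\kappa^*)}.
\end{equation}
We recall from \cite{cps} that $M$ is a $P$-matrix if its principal minors are positive, or equivalently if $I_+\neq\emptyset$ for every nonzero $(a,Ma)$. Its (LCP) is then strictly feasible and has a unique solution for every $q$.

\begin{remark}\label{rem1}
Stability of the solution is enough to make $K^*$ small. Let $M$ be a $P$-matrix, and suppose that the solution $x$ of $\min(x-l,Mx+q)=0$ is a $\chi$-Lipschitz function of the obstacle $l$ in the maximum norm, with $\chi\ge1$. Then $K^*\le\chi$.

Indeed, given $(a,b)\in\cL$, take the point $(x,z)\in\cF$ with $z=\max(-b,0)$, and put $\bar x=x+a$. Let $l_i=x_i$ and $\bar l_i=\bar x_i$ on $I_+$, and let $l_i=\bar l_i=\min(x_i,\bar x_i)$ elsewhere. Then $x$ and $\bar x$ are the solutions for $l$ and $\bar l$, so $\|a\|_\infty\le\chi\|a_{I_+}\|_\infty$. This implies (\ref{handicap}) for $\psi_i(a,b)=a$ and $s=\infty$.
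\end{remark}

\section{Newton's technique for determining search directions}\label{s3}

Let $\phi$ be a differentiable transformation of finite order, written in the form (\ref{form}). For a strictly feasible point and a target vector $\nu>0$, we define the residual $\rho$ and the proximity measure $\Gamma$ by
\[
\rho=\log\frac{\phi(x,z)}{\nu},\qquad\mu=\min_i\nu_i,\qquad\Gamma(x,z,\nu)=\frac{\|\nu\rho\|_s}{\mu}.
\]
Note that $\|\rho\|_\infty\le\Gamma$. We introduce the relative directions and the coefficients
\[
u=\frac{\Delta x}{x},\qquad v=\frac{\Delta z}{z},\qquad\alpha_i=\frac12+g_i'\Bigl(\log\frac{z_i}{x_i}\Bigr).
\]
The Newton direction for the equation $\rho=0$ solves, with $h=-\rho$, the \emph{Newton system}
\begin{equation}\label{newton}
(\Delta x,\Delta z)\in\cL,\qquad\alpha u+(e_n-\alpha)v=h.
\end{equation}
We start from $\nu=\phi(x^{(0)},z^{(0)})$, where $\Gamma=0$. As in target-following methods \cite{jrtv}, we first raise the smallest targets until all are equal, and then lower them together:
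\begin{equation}\label{update}
\nu:=\begin{cases}
\max\bigl\{\nu,\ \min(e^{\theta}\mu,\|\nu\|_\infty)\,e_n\bigr\}&\text{if }\nu\ne\mu e_n,\\
e^{-\theta}\nu&\text{if }\nu=\mu e_n.
\end{cases}
\end{equation}

\subsection{Primal-dual algorithm for the parametric transformation}

For $\phi=\pi_r$, we have $\alpha_i=r/p$ at every point.

\begin{algorithm}[H]
\caption{Full Newton steps on the central path of $\pi_r$}\label{alg1}
\begin{algorithmic}
\State \textbf{Input}
\State \quad An accuracy $\epsilon$ and a strictly feasible point $(x^{(0)},z^{(0)})$;
\State \quad Parameters $r$, $s$ and $K\ge K_s(\pi_r)$; $\ \gamma=1/(36pK^2)$; $\ \theta=\gamma/(2n^{1/s})$;
\State \textbf{begin}
\State \quad $(x,z):=(x^{(0)},z^{(0)})$; $\nu:=\pi_r(x,z)$;
\State \quad \textbf{while} $\|\min(x,z)\|_\infty>\epsilon$ \textbf{do}
\State \qquad update $\nu$ by (\ref{update}) and solve (\ref{newton}) with $h=-\rho$;
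\State \qquad $(x,z):=(x+\Delta x,z+\Delta z)$;
\State \quad \textbf{end;}
\State \textbf{end.}
\end{algorithmic}
\end{algorithm}

\subsection{Primal-dual algorithm that searches for the transformation}

The second algorithm uses $s=\infty$ and the transformation
\begin{equation}\label{phi}
\phi_i(a,b)=\frac{\sqrt{ab}}{w_i(\log\frac ba)},\qquad
w_i(t)=\sum_{k\in\mathbb Z}\frac{c_{ik}}{\cosh\bigl(\beta(t-k)\bigr)},\qquad\beta=\frac12-\frac1{2p}.
\end{equation}
The coefficients $c_{ik}$ are nonnegative, and finitely many are nonzero. When a step is too long in coordinate $i$, the algorithm increases $w_i$ near the current value of $\log(z_i/x_i)$ and starts again. Learning from a failed run is an idea of \cite{nv}. Raising estimates only when a step proves them too small is also used, for circuit ratios, in \cite{dhnv}.

The step is computed by an inner iteration. Fix $\delta>0$, let $\bar u,\bar v$ be the projections of $u,v$ on $[-\delta,\delta]^n$, and define the truncated remainder
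\[
E(u,v)=\log\frac{\phi(x+x\bar u,\,z+z\bar v)}{\phi(x,z)}-\alpha\bar u-(e_n-\alpha)\bar v.
\]
Let $(u^j,v^j)$ be the solution of (\ref{newton}) for $h=h^j$, where
\begin{equation}\label{inner}
h^0=0,\qquad h^{j+1}=-\rho-E(u^j,v^j).
\end{equation}
We stop at the first $j$ with $\|\nu(h^{j+1}-h^j)\|_\infty\le\gamma\mu/2$ and return $(u^j,v^j)$. All these systems have the same matrix.

\begin{algorithm}[H]
\caption{Primal-dual algorithm with an adaptive transformation}\label{alg2}
\begin{algorithmic}
\State \textbf{Input}
\State \quad An accuracy $\epsilon$ and a strictly feasible point $(x^{(0)},z^{(0)})$;
\State \quad Parameters $r,K\ge1$; $\ \delta=1/(24n^2p)$; $\ \gamma=\delta/(2^{14}p^3K)$; $\ \theta=\gamma/2$;
\State \textbf{begin}
\State \quad $c_{i0}:=1$ and $c_{ik}:=0$ for all $i$ and all $k\ne0$;
\State \quad $(x,z):=(x^{(0)},z^{(0)})$; $\nu:=\phi(x,z)$;
\State \quad \textbf{while} $\|\min(x,z)\|_\infty>\epsilon$ \textbf{do}
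\State \qquad update $\nu$ by (\ref{update}) and compute $(u,v)$ by (\ref{inner});
\State \qquad \textbf{if} $\|(u,v)\|_\infty\le\delta$ \textbf{then} $(x,z):=(x+xu,z+zv)$;
\State \qquad \textbf{else} (restart)
\State \qquad\quad choose $i$ with $\max(|u_i|,|v_i|)>\delta$, and an integer $k$ nearest to $\log(z_i/x_i)$;
\State \qquad\quad $c_{ik}:=2w_i(k)$; $\ (x,z):=(x^{(0)},z^{(0)})$; $\ \nu:=\phi(x,z)$;
\State \quad \textbf{end;}
\State \textbf{end.}
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{s4}

We begin with two lemmas that serve both algorithms. For a solution of (\ref{newton}), the sets $I_\pm$ are those of $(\Delta x,\Delta z)$. We put $\zeta_i=\min(|u_i|,|v_i|)$ for $i\in I_-$, and $\zeta_i=0$ otherwise.

\begin{lemma}\label{lem1}
Let $\psi$ be any transformation with $K_s(\psi)<\infty$, and let $x,z>0$ and $0<\alpha<e_n$. Then (\ref{newton}) has a unique solution for each $h$, and
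\begin{align}
\max\{\alpha|u|,(e_n-\alpha)|v|\}&\le|h|+\zeta,\label{key1}\\
\|\zeta\,\psi(x,z)\|_s&\le K_s(\psi)\,\bigl\|\psi(|\Delta x|,|\Delta z|)_{I_+}\bigr\|_s.\label{key2}
\end{align}
\end{lemma}

\begin{proof}
If $h=0$, then $I_+=\emptyset$, so $I_-=\emptyset$ by (\ref{handicap}). Thus $uv=0$, and (\ref{newton}) gives $u=v=0$. As $\dim\cL=n$, the system is uniquely solvable.

Outside $I_-$, the numbers $\alpha_i|u_i|$ and $(1-\alpha_i)|v_i|$ add up to $|h_i|$. On $I_-$, they differ by $|h_i|$, and the smaller one is at most $\zeta_i$. This proves (\ref{key1}). Inequality (\ref{key2}) follows from (\ref{handicap}) and the left side of (\ref{mono}).
\end{proof}

\begin{lemma}\label{lem2}
Let $\gamma\le\frac1{12}$ and $\theta=\gamma/(2n^{1/s})$. Starting from $\nu=\phi(x^{(0)},z^{(0)})$, alternate the update (\ref{update}) with steps that give strictly feasible points with $\Gamma\le\gamma/2$. Then $\Gamma\le\gamma$ after each update, and the number of updates made before an $\epsilon$-solution is reached is at most
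\[
2+\frac1\theta\log\frac{2\sigma(\phi)^2\omega^3}{\epsilon}.
\]
\end{lemma}

\begin{proof}
An update does not increase any ratio $\nu_i/\mu$. It changes $\rho_i$ by at most $\theta$, and only where the new ratio is $1$. So $\Gamma$ increases by at most $\theta n^{1/s}=\gamma/2$.

By (\ref{mono}), the initial targets differ by a factor of at most $\sigma(\phi)\omega^2$. They are therefore equal after at most $1+\theta^{-1}\log(\sigma(\phi)\omega^2)$ updates, and then $\mu\le\omega\max_i\phi_i(1,1)$. From then on,
\begin{equation}\label{stop}
\min(x_i,z_i)\,\phi_i(1,1)\le\phi_i(x_i,z_i)\le2\mu.
\end{equation}
Hence at most $1+\theta^{-1}\log(2\sigma(\phi)\omega/\epsilon)$ further updates are made.
\end{proof}

\subsection{Complexity of Algorithm \ref{alg1}}

\begin{lemma}\label{lem3}
Let $\phi=\pi_r$, $K\ge K_s(\pi_r)$ and $\Gamma=\Gamma(x,z,\nu)\le1/(36pK^2)$. Then the full Newton step gives a strictly feasible point, and $\Gamma(x_+,z_+,\nu)\le18pK^2\Gamma^2$.
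\end{lemma}

\begin{proof}
For $i\in I_+$, the weighted arithmetic-geometric mean inequality gives $|u_i|^{r/p}|v_i|^{1/p}\le|\rho_i|$. Therefore $\pi_r(|\Delta x_i|,|\Delta z_i|)\le|\rho_i|\,\pi_r(x_i,z_i)$. Since $\pi_r(x,z)=\nu\exp(\rho)$ and $e^{2\Gamma}\le2$, inequality (\ref{key2}) yields $\|\nu\zeta\|_s\le2K\Gamma\mu$. Hence $d=|\rho|+\zeta$ satisfies
\[
\|d\|_\infty\le\|\nu d\|_s/\mu\le3K\Gamma.
\]
By (\ref{key1}), we have $|u_i|,|v_i|\le pd_i\le\frac1{12}$, so the new point is strictly feasible. Its residual is
\[
\rho_i^+=\alpha_i\bigl(\log(1+u_i)-u_i\bigr)+(1-\alpha_i)\bigl(\log(1+v_i)-v_i\bigr).
\]
Using (\ref{key1}) again, we find $|\rho_i^+|\le\alpha_iu_i^2+(1-\alpha_i)v_i^2\le2pd_i^2$. Thus the new proximity is at most $2p\|d\|_\infty\|\nu d\|_s/\mu\le18pK^2\Gamma^2$.
\end{proof}

\begin{theorem}\label{th1}
Algorithm \ref{alg1} finds an $\epsilon$-solution of (\ref{CP}) in at most
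\[
2+72(r+1)K^2n^{1/s}\log\frac{2\omega^3}{\epsilon}
\]
iterations. In particular, suppose that $\cL$ is accretive in the $\ell_p$ norm, that is, $\sum_i|a_i|^{p-2}a_ib_i\ge0$ for all $(a,b)\in\cL$. Then $O\bigl(p\,n^{1/p}\log(2\omega/\epsilon)\bigr)$ iterations are enough.
\end{theorem}

\begin{proof}
By Lemma \ref{lem3}, a step from $\Gamma\le\gamma$ gives $\Gamma\le\gamma/2$. We apply Lemma \ref{lem2} with $\sigma(\pi_r)=1$. Accretivity says that $K_p(\pi_r)=1$, so we may then take $s=p$ and $K=1$.
\end{proof}

\subsection{Complexity of Algorithm \ref{alg2}}

In this subsection, $\psi$ is a transformation of order $r$ with $K(\psi)\le K$. It is unknown to the algorithm and need not be differentiable. We put
\[
\sigma=\sigma(\psi),\qquad\ell=\log\frac{2npK\sigma\omega}{\epsilon},\qquad\psi_i(a,b)=\frac{\sqrt{ab}}{W_i(\log\frac ba)}.
\]
Multiplying $\psi$ by a constant, we may assume that $1\le W_i(0)\le\sigma$ for all $i$. We shall see that the algorithm preserves the condition
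\begin{equation}\label{inv}
c_{ik}\le W_i(k)\qquad\text{for all }i\text{ and }k,
\end{equation}
which holds at the start. Since $w_i(k)\ge c_{ik}$, a restart at least doubles the coefficient that it changes. In particular $c_{i0}\ge1$ at all times, and so
\begin{equation}\label{wlow}
w_i(t)\ge e^{-\beta|t|}.
\end{equation}

\begin{lemma}\label{lem4}
For the transformation (\ref{phi}), we have $\frac1{2p}\le\alpha_i\le1-\frac1{2p}$, and $E_i$ is a $4\delta$-Lipschitz function of $(u_i,v_i)$ in the maximum norm. If (\ref{inv}) holds, then
\begin{equation}\label{dom}
\psi_i\le10p\,\phi_i\qquad\text{and}\qquad\frac1{10p\sigma}\le\phi_i(1,1)\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\log w_i$ and $y_k=-\beta\tanh(\beta(t-k))$. Let $\langle\cdot\rangle$ be the average over $k$ with weights proportional to the terms of $w_i(t)$. Differentiating, we obtain
\[
g'=\langle y\rangle,\qquad g''=2\langle y^2\rangle-\langle y\rangle^2-\beta^2.
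\]
So $|g'|\le\beta$, which gives the bounds on $\alpha_i$, and $|g''|\le\frac14$.

For $|u_i|,|v_i|\le\delta$, the logarithm of the ratio of the two arguments of $\phi_i$ changes by at most $3\delta$. So the coefficient $\tilde\alpha_i$ at the displaced point satisfies $|\tilde\alpha_i-\alpha_i|\le3\delta/4$, and
\[
\Bigl|\frac{\partial E_i}{\partial u_i}\Bigr|=\Bigl|\frac{\tilde\alpha_i}{1+u_i}-\alpha_i\Bigr|\le\frac{7\delta/4}{1-\delta}\le2\delta.
\]
The same bound holds for $v_i$. The projections are nonexpansive, so $E_i$ is $4\delta$-Lipschitz.

Finally, (\ref{inv}) gives $c_{ik}\le W_i(t)e^{(1/2-1/p)|t-k|}$. Hence
\[
w_i(t)\le2W_i(t)\sum_ke^{-|t-k|/(2p)}\le4(1+2p)W_i(t)\le10p\,W_i(t).
\]
Together with (\ref{wlow}), this proves (\ref{dom}).
\end{proof}

\begin{lemma}\label{lem5}
Suppose that (\ref{inv}) holds, that $\Gamma\le\gamma$, and that the inner iteration returns $(u,v)$. If the step is taken, the new point is strictly feasible and has $\Gamma\le\gamma/2$. If the algorithm restarts, (\ref{inv}) still holds.
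\end{lemma}

\begin{proof}
Let the inner iteration stop at $j$, and put $h=h^j$ and $h_+=h^{j+1}$. If the step is taken, the projections are inactive. The new residual is then $\rho+h+E(u,v)=h-h_+$, which proves the first claim.

For the second claim, put $d=\max(|u|,|v|)$. We have $h=-\rho-E(u,v)+(h-h_+)$ and $E(0,0)=0$, so $|h|\le2\gamma\mu/\nu+4\delta d$. By (\ref{key1}), we also have $d/(2p)\le|h|+\zeta$. As $4\delta\le1/(4p)$, we deduce
\begin{equation}\label{dbound}
d\le4p\Bigl(\frac{2\gamma\mu}{\nu}+\zeta\Bigr).
\end{equation}
From (\ref{dom}) and $\Gamma\le\gamma$, we get $\psi(x,z)\le20p\,\nu$. Since $\zeta$ vanishes on $I_+$, inequalities (\ref{mono}) and (\ref{dbound}) give
\[
\bigl\|\psi(|\Delta x|,|\Delta z|)_{I_+}\bigr\|_\infty\le160p^2\gamma\mu.
\]
The index $i$ chosen at the restart has $d_i>\delta$. By (\ref{dbound}), $\zeta_i\ge\delta/(4p)-2\gamma\ge\delta/(8p)$. Now (\ref{key2}) yields
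\[
\psi_i(x_i,z_i)\le\frac{1280p^3K\gamma\mu}{\delta}\le\frac\mu8\le\frac14\phi_i(x_i,z_i).
\]
This means that $w_i(t)\le W_i(t)/4$ at $t=\log(z_i/x_i)$. The function $\log(w_i/W_i)$ is $1$-Lipschitz and $|t-k|\le\frac12$. So the new coefficient is $2w_i(k)\le\frac12e^{1/2}W_i(k)<W_i(k)$.
\end{proof}

By induction, Lemmas \ref{lem2} and \ref{lem5} show that (\ref{inv}) and $\Gamma\le\gamma$ hold whenever an inner iteration begins.

\begin{lemma}\label{lem6}
Whenever an inner iteration begins, we have, for all $i$,
\[
\frac{\epsilon}{20p\sigma\omega}\le\nu_i\le\omega,\qquad|\log x_i|+|\log z_i|=O(p^2\ell).
\]
\end{lemma}

\begin{proof}
By (\ref{mono}) and (\ref{dom}), the initial targets of a run lie in $[1/(10p\sigma\omega),\omega]$, and they stay there while they are being raised. Once they are equal, (\ref{stop}) gives $2\mu\ge\epsilon/(10p\sigma)$, because the current point is not an $\epsilon$-solution. This proves the first claim.

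It follows that $\psi$ is at most $20p\omega$ in every coordinate, both at $(x,z)$ and at $(x^{(0)},z^{(0)})$. Let $(a,b)=(x-x^{(0)},z-z^{(0)})\in\cL$. For $j\in I_+$, the pair $(|a_j|,|b_j|)$ is bounded by $(x_j,z_j)$ or by $(x_j^{(0)},z_j^{(0)})$. So (\ref{handicap}) gives $\psi_i(|a_i|,|b_i|)\le20pK\omega$ for $i\in I_-$.

Suppose that $x_i\ge2\omega$. If $z_i<1/(2\omega)$, then $a_i\ge x_i/2$ and $b_i\le-1/(2\omega)$. Otherwise, $(x_i,z_i)\ge(x_i/2,1/(2\omega))$. In both cases, as $\psi$ has order $r$,
\[
20pK\omega\ge\psi_i\Bigl(\frac{x_i}2,\frac1{2\omega}\Bigr)\ge\frac{(\omega x_i)^{1/p}}{2\omega\sigma}.
\]
Hence $x_i\le X=(40pK\sigma\omega^2)^p$ for every $i$, and in the same way $z_i\le X$.

Let $t=\log(z_i/x_i)$. By (\ref{wlow}),
\[
\mu/2\le\phi_i(x_i,z_i)\le\max(x_i,z_i)\,e^{-|t|/(2p)}.
\]
Thus $\mu/2\le\max(x_i,z_i)\le X$ and $|t|\le2p\log(2X/\mu)=O(p^2\ell)$.
\end{proof}

The next lemma makes the final bound linear in $K$. That centering need not be slowed by the handicap was observed in \cite{mvv} for the classical path. Our proof uses a weak form of Rump's bound on cycle products \cite{rump}.

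\begin{lemma}\label{lem7}
Each inner iteration stops after $O(np^2\ell)$ Newton systems.
\end{lemma}

\begin{proof}
Let $T$ be the matrix of the linear map $h\mapsto u-v$ defined by (\ref{newton}). Then
\begin{equation}\label{uvT}
u=h+(e_n-\alpha)\,Th,\qquad v=h-\alpha\,Th.
\end{equation}
If $h$ is the $j$-th unit vector, then $I_+\subseteq\{j\}$. Lemma \ref{lem1} and (\ref{mono}) give $\zeta_i\le2pK\psi_j(x_j,z_j)/\psi_i(x_i,z_i)$ and $|T_{ij}|\le4p(1+\zeta_i)$. By Lemma \ref{lem6}, we obtain $|T_{ij}|\le\exp(O(p^2\ell))$.

Let $i_1,\dots,i_k$ be distinct indices, let $i_{k+1}=i_1$, and let $\lambda$ be the geometric mean of the $k$ numbers $|T_{i_ai_{a+1}}|$. We claim that $\lambda\le2np$. Suppose not, and choose $\tau_a>0$ with $\tau_{k+1}=\tau_1$ and $|T_{i_ai_{a+1}}|\tau_{a+1}=\lambda\tau_a$. Take the $h_{i_a}$ independent and uniform in $[-\tau_a,\tau_a]$, and set the other components of $h$ to zero. Given all components except $h_{i_{a+1}}$, the number $(Th)_{i_a}$ is uniform on an interval of length $2\lambda\tau_a$. So the event $|(Th)_{i_a}|\le2p\tau_a$ has probability at most $2p/\lambda<1/n$. Hence some $h$ satisfies $|(Th)_{i_a}|>2p|h_{i_a}|$ for every $a$. By (\ref{uvT}), we then have $u_iv_i<0$ on the cycle and $u_iv_i\le0$ elsewhere. This contradicts (\ref{handicap}) and proves the claim.

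Put $S=4\delta(I+|T|)$, where $|T|$ is taken entrywise, and $\bar S=\max(1,\max_{i,j}S_{ij})$. Lemma \ref{lem4} and (\ref{uvT}) give $|h^{j+1}-h^j|\le S^j|\rho|$. By the claim, the geometric mean of $S$ over any simple cycle is at most $4\delta(1+2np)\le1/(2n)$. A walk of length $j$ splits into simple cycles and a path with fewer than $n$ edges, and there are $n^j$ walks from each index. Therefore
\[
\|h^{j+1}-h^j\|_\infty\le2^{-j}(2n\bar S)^n\gamma.
\]
The stopping test holds once $2^j\ge2(2n\bar S)^n\|\nu\|_\infty/\mu$, and this happens for some $j=O(np^2\ell)$.
\end{proof}

\begin{theorem}\label{th2}
Suppose that some transformation $\psi$ of order $r$ has $K(\psi)\le K$. Then Algorithm \ref{alg2} finds an $\epsilon$-solution of (\ref{CP}) after
\[
O\Bigl(K\,n^4r^{10}\log^4\frac{4nrK\sigma(\psi)\omega}{\epsilon}\Bigr)
\]
Newton systems.
\end{theorem}

\begin{proof}
By Lemma \ref{lem6}, a restart changes a coefficient $c_{ik}$ with $|k|=O(p^2\ell)$. After its first change, $c_{ik}\ge e^{-|k|/2}$ by (\ref{wlow}). Each later change at least doubles it, and $c_{ik}\le\sigma e^{|k|/2}$ by (\ref{inv}). So each coefficient is changed $O(p^2\ell)$ times, and there are $O(np^4\ell^2)$ restarts.

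We have $\sigma(\phi)\le10p\sigma$ by (\ref{dom}). By Lemma \ref{lem2}, each run therefore has $O(\ell/\theta)=O(Kn^2p^4\ell)$ updates. Multiplying these two counts by that of Lemma \ref{lem7}, we obtain the result.
\end{proof}

\subsection{Complexity in terms of the best transformation}

We now remove the order and the number $\sigma(\psi)$ from the bound for the (LCP). We use a number $\Theta\ge2$ such that
\begin{equation}\label{Theta}
\|(a,b)\|_\infty\le\Theta\,\bigl\|\min(|a|,|b|)_{I_+}\bigr\|_\infty\qquad\text{for all }(a,b)\in\cL.
\end{equation}
For a diagonal matrix $D$ with entries $D_i\in[0,1]$, put $M_D=D+(I-D)M$, as in the error bounds of Chen and Xiang \cite{cx}. Expanding by rows shows that $\det M_D$ is a convex combination of $1$ and the principal minors of $M$.

\begin{lemma}\label{lem8}
If $M$ is an integer $P$-matrix, then (\ref{Theta}) holds with $\Theta=2n\|M\|_\infty^n$.
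\end{lemma}

\begin{proof}
Choose $D$ so that $h=Da+(I-D)b=M_Da$ vanishes outside $I_+$, and $|h_i|=\min(|a_i|,|b_i|)$ on $I_+$. We have $\det M_D\ge1$, and the cofactors of $M_D$ are at most $\|M\|_\infty^{n-1}$ in absolute value. So $\|a\|_\infty\le n\|M\|_\infty^{n-1}\|h\|_\infty$, and the bound on $b=Ma$ follows.
\end{proof}

\begin{lemma}\label{lem9}
Let $M$ be a $P$-matrix satisfying (\ref{Theta}), and let $p=2\log_2\Theta$. For every transformation $\psi$, there is a transformation $\tilde\psi$ of order $p-1$ with $\sigma(\tilde\psi)\le\Theta^n$ and $K(\tilde\psi)\le4nK(\psi)$.
\end{lemma}

\begin{proof}
Let $K=K(\psi)$, $\lambda=1-2/p$ and $k_i=\psi_i(1,1)$. We number the coordinates so that $k_1\le\dots\le k_n$, and define
\[
\tilde k_1=1,\qquad\tilde k_{i+1}=\tilde k_i\min\bigl\{\Theta,(k_{i+1}/k_i)^\lambda\bigr\},\qquad
\tilde\psi_i(a,b)=\tilde k_i\Bigl(\frac{\psi_i(a,b)}{k_i}\Bigr)^{\lambda}(ab)^{1/p}.
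\]
In the form (\ref{form}), the function $g_i$ is replaced by $\lambda g_i$ plus a constant. So $\tilde\psi$ has order $p-1$, and clearly $\sigma(\tilde\psi)\le\Theta^n$.

First, take $(a,b)\in\cL$ with $I_+=\{j\}$, and let $i\in I_-$. We scale the vector so that $\min(|a_j|,|b_j|)=1$. By (\ref{Theta}), all its components are then at most $\Theta$ in absolute value. From (\ref{mono}) and (\ref{handicap}), we get
\[
Q=\frac{\psi_i(|a_i|,|b_i|)/k_i}{\psi_j(|a_j|,|b_j|)/k_j}\le\min\Bigl\{\Theta,\,K\frac{k_j}{k_i}\Bigr\}.
\]
By construction, $\tilde k_i/\tilde k_j\le(k_i/k_j)^\lambda$, unless $i<j$ and one of the factors between $i$ and $j$ equals $\Theta$. In that case $\tilde k_i/\tilde k_j\le1/\Theta$. Since $\Theta^{2/p}=2$, both cases give
\begin{equation}\label{single}
\frac{\tilde\psi_i(|a_i|,|b_i|)}{\tilde\psi_j(|a_j|,|b_j|)}\le2Q^\lambda\frac{\tilde k_i}{\tilde k_j}\le2K.
\end{equation}

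Next, take any $(a,b)\in\cL$. Choose $D$ so that $D_ja_j=(1-D_j)b_j$ on $I_+$, and so that $h=M_Da$ vanishes elsewhere. For $j\in I_+$, let $(a^j,b^j)\in\cL$ be the vector for which $M_Da^j$ has $j$-th component $h_j$ and all other components zero. These vectors add up to $(a,b)$.

The product $a^j_ib^j_i$ is nonpositive for $i\ne j$. As $M$ is a $P$-matrix, it is positive for $i=j$. The equation
\[
D_ja^j_j+(1-D_j)b^j_j=2D_ja_j=2(1-D_j)b_j
\]
then gives $|a^j_j|\le2|a_j|$ and $|b^j_j|\le2|b_j|$. For $i\in I_-$, each pair $(a^j_i,b^j_i)$ is a multiple of $(a_i,b_i)$, and for some $j$ the factor is at least $1/n$. Applying (\ref{single}) to this $(a^j,b^j)$, we find $\tilde\psi_i(|a_i|,|b_i|)\le4nK\,\tilde\psi_j(|a_j|,|b_j|)$.
\end{proof}

\begin{theorem}\label{th3}
There is an algorithm which, given only an integer sufficient matrix $M$ and an integer vector $q$ of total size $L$, finds an exact solution of the (LCP) or decides that there is none, using
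\[
K^*\poly(L)
\]
Newton systems and arithmetic operations.
\end{theorem}

\begin{proof}
We distinguish two cases.

\subsubsection*{\textit{Case 1: $M$ is a $P$-matrix}}
There is a vector $x>0$ with $Mx>0$ \cite{cps}, so the system $x\ge e_n$, $Mx+q\ge e_n$ is feasible. Linear programming gives, in polynomial time, a starting point with $\log\omega=\poly(L)$. Take $\Theta$ from Lemma \ref{lem8}, $r=2\log_2\Theta-1$ and $\epsilon=1/(3\Theta^2)$. Note that $K^*\le K(\pi_1)\le\Theta$ by (\ref{Theta}).

For $K=1,2,4,\dots$, we run Algorithm \ref{alg2}, and interrupt it when it exceeds the bound of Theorem \ref{th2} computed with $\sigma=\Theta^n$. By Lemma \ref{lem9}, we obtain an $\epsilon$-solution $(x,z)$ at the latest when $K\ge8nK^*$. We also interrupt a run that violates the bounds of Lemma \ref{lem6}, so each $w_i$ has $\poly(L)$ terms. The total work is $K^*\poly(L)$.

Let $(x^*,z^*)$ be the solution, and put $(a,b)=(x-x^*,z-z^*)$. For $j\in I_+$, both $a_j$ and $b_j$ are positive, because $x_j^*z_j^*=0$. So $\min(a_j,b_j)\le\epsilon$, and (\ref{Theta}) gives $\|(a,b)\|_\infty\le1/(3\Theta)$. By Cramer's rule, the nonzero components of $(x^*,z^*)$ are at least $1/\Theta$. Hence, for $B=\{i:x_i>z_i\}$, the vector $z^*$ vanishes on $B$ and $x^*$ vanishes outside $B$. One more linear system gives the solution.

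\subsubsection*{\textit{Case 2: $M$ is sufficient}}
For $\eta>0$, the matrix $M+\eta I$ is a $P$-matrix. Otherwise, some $a\ne0$ would satisfy $a\,(Ma)\le-\eta a^2$, which is impossible since $\kappa<\infty$.

Replacing $b=Ma$ by $b+\eta a$ keeps each index of $I_+$ in $I_+$ and increases $|b_i|$ there. Each index of the new set $I_-$ was already in $I_-$, and $|b_i|$ has decreased there. By the monotonicity of the $\psi_i$, we get $K^*(M+\eta I)\le K^*(M)$.

For a fixed set $B$, the components of the basic solution of $z=(M+\eta I)x+q$ are quotients of integer polynomials in $\eta$. We can compute an integer $J=2^{\poly(L)}$ larger than the absolute values of their coefficients, for all $B$. By Cauchy's bound on roots, each component has a constant sign on $]0,1/J]$. We apply Case 1 to $(JM+I,Jq)$. The set $B$ that it finds gives the solution $(x(\eta),z(\eta))$ for all $0<\eta\le1/J$, as rational functions that can be computed in polynomial time.

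If $x(\eta)$ is bounded as $\eta\to0$, its limit solves the (LCP). Conversely, suppose that the (LCP) has a solution $(x^*,z^*)$. Put $x=x(\eta)$, $a=x-x^*$ and $b=Ma=z(\eta)-z^*-\eta x$. Complementarity gives
\[
a_ib_i\le\eta x_i(x_i^*-x_i)\le\eta(x_i^*)^2/4.
\]
By the definition of $\kappa$, we obtain $x_i(x_i-x_i^*)\le(1+4\kappa)\|x^*\|_2^2/4$ for every $i$. So $x(\eta)$ is bounded, and the test decides whether a solution exists.
\end{proof}

By (\ref{compare}), this bound is at most $\sqrt{1+\kappa^*}\poly(L)$. By Remark \ref{rem1}, it is also polynomial for all $P$-matrices whose solutions depend on the obstacle with a polynomial Lipschitz constant.

\subsection{An exponential gain over the classical central paths}

Let $m\ge3$, $n=2m$ and $G=2^{5m}$. We write vectors of $\R^n$ as pairs $(x,x')$, and index each half by $0,\dots,m-1$ modulo $m$. Let $C$ be the cyclic shift, $(Cy)_i=y_{i-1}$, and put
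\begin{equation}\label{example}
N=(2I-C)^{-1}(2I+C),\qquad M=\begin{pmatrix}(1+G)N&-GI\\-N&I\end{pmatrix}.
\end{equation}
The entries of $M$ are rational numbers of $O(n)$ bits. The primed coordinate $i$ acts as a switch, which multiplies row $i$ of $N$ by $1$ or by $1+G$. No fixed row scaling suits all positions of the switches.

\begin{lemma}\label{lem10}
The matrix (\ref{example}) is a $P$-matrix and satisfies (\ref{Theta}) with $\Theta=20G^2$. Moreover,
\[
K^*\le K(\pi_{5m})\le40,\qquad1+4\kappa^*\ge G/4.
\]
\end{lemma}

\begin{proof}
With $y=Na$, the space $\cL$ is described by
\begin{equation}\label{Lex}
y-a=\tfrac12C(y+a),\qquad b'=a'-y,\qquad b=y-Gb'.
\end{equation}
Consider a vector of $\cL$ with the following property.
\begin{itemize}
\item[(H)] In each pair $(a_i,b_i)$ or $(a_i',b_i')$ with positive product, the first entry is at most $2$ or the second is at most $1/G$, in absolute value.
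\end{itemize}
If $a_i>3$ and $y_i>3$, then $b_i\le1/G$. So $b_i'=(y_i-b_i)/G>1/G$ and $a_i'>3$, which contradicts (H). The same argument applies with the signs reversed. Hence $|y_i+a_i|\le|y_i-a_i|+6$ for all $i$. As $\|y-a\|_\infty=\frac12\|y+a\|_\infty$, we get $\|y+a\|_\infty\le12$ and $\|a\|_\infty,\|y\|_\infty\le9$.

If $|b_i'|>11$, then $a_i'$ has the sign of $b_i'$ and $|a_i'|>2$, again contrary to (H). We conclude that
\[
\|(a,a')\|_\infty\le20,\qquad\|(b,b')\|_\infty\le20G.
\]
Property (H) holds if each pair with positive product has an entry of absolute value at most $1/G$. By homogeneity, this proves (\ref{Theta}), and hence $M$ is a $P$-matrix. Property (H) also holds if $\pi_{5m}\le1$ on all these pairs. So $K(\pi_{5m})\le20G^{1/(5m+1)}\le40$.

Finally, let the rows be scaled by $(c,c')>0$. As the indices are cyclic, some $j$ has $c_{j+1}\ge c_j$. Take
\[
a_j=y_j=a_j'=b_j=2,\qquad a_{j+1}=b_{j+1}'=-1,\qquad y_{j+1}=1,\qquad b_{j+1}=1+G,
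\]
with all other components zero. This satisfies (\ref{Lex}), and the only nonzero scaled products are $4c_j$ and $-(1+G)c_{j+1}$. This gives the bound on $\kappa^*$.
\end{proof}

For a weight vector $c\in\R^n$ with $c>0$, let $\bar c=\max_ic_i/\min_ic_i$. Let $\mathcal N(c)$ be the set of strictly feasible points at which the $n$ numbers $x_iz_i/c_i$ differ by a factor of at most $2^m$. This is an exponentially wide neighborhood of the weighted path $xz=\mu c$.

\begin{theorem}\label{th4}
Let $M$ be the matrix (\ref{example}) and let $\epsilon\le1/(16G)$. For every weight vector $c$, there are a rational vector $q$, with entries of $O(n+\log\bar c)$ bits, and a starting point on the path $xz=\mu c$, such that:
\begin{itemize}
\item[(a)] every polygonal line in $\mathcal N(c)$ from this point to an $\epsilon$-solution has at least $2^{n/2-3}$ segments;
\item[(b)] from the same point, Algorithm \ref{alg1} with $r=5m$, $s=\infty$ and $K=40$ finds an $\epsilon$-solution in $O(n\log(\bar c/\epsilon))$ iterations.
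\end{itemize}
\end{theorem}

\begin{proof}
The matrix $M$ is invariant under a simultaneous cyclic shift of both halves. So we may assume that the index $0$ has the largest weight in the first half. Put $\eta_0=R_0=0$, and $\eta_i=4^{-i}$, $R_i=1+8^m\lceil\bar c\rceil$ for $1\le i<m$. We define $q$ by the equations
\begin{equation}\label{Fex}
y-x=\tfrac12C(y+x)-\eta,\qquad z=(1+G)y-Gx',\qquad z'=x'-y+R,
\end{equation}
in which $y$ is an affine function of $x$. At a strictly feasible point,
\begin{equation}\label{switch}
y=\frac{z+Gx'}{1+G}>0,\qquad z'=R+\frac{y-z}{G}.
\end{equation}
In particular $y_0>z_0$, so $Y=x_0+y_0$ satisfies $Y^2\ge4x_0z_0$.

For a $P$-matrix, every positive vector is the vector of products of a strictly feasible point \cite{kmny}. We start at the point whose products are $c/\min_ic_i$. They lie in $[1,\bar c]$. We apply (\ref{Theta}) to the difference between this point and $(0,q)\in\cF$, and find that its components are at most $20G^2(\sqrt{\bar c}+\|q\|_\infty)+\|q\|_\infty$. As the products are at least $1$, this gives $\log\omega=O(n+\log\bar c)$. Part (b) now follows from Theorem \ref{th1} and Lemma \ref{lem10}.

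For part (a), we first compare the two ends of the line. At the starting point, $Y\ge2$. At an $\epsilon$-solution, we claim that $\min(x_i,y_i)\le\frac18$ for all $i$. We may suppose that $x_i>\epsilon$, so that $z_i\le\epsilon$. If $i=0$, then $x_0'>z_0'$, so $z_0'\le\epsilon$ and $y_0=z_0+Gz_0'\le\frac18$. If $i\ne0$, then $z_i'>R_i-1$ by (\ref{switch}), so $x_i'\le\epsilon$ and $y_i\le\epsilon$. This proves the claim. By (\ref{Fex}), the number $V=\|x+y\|_\infty$ then satisfies $V\le\max(V/2,\frac14)+\frac14$. Hence $Y\le V\le\frac12$.

Now take a point of $\mathcal N(c)$ with $Y\le1$. Then $x_0z_0\le\frac14$, so
\[
x_iz_i\le2^m/4,\qquad x_i'z_i'\le2^m\bar c/4.
\]
Let $i\ne0$ and $x_i>4^{-m}$. Then $z_i/G\le4^{-m}/4$, so $z_i'\ge8^m\bar c$ and $x_i'\le4^{-m}/4$. By (\ref{switch}), we get $y_i\le4^{-m}$. Thus $\min(x_i,y_i)\le4^{-m}$ for all $i\ne0$.

Put $\xi_i=4^i(y_i-x_i)$, and let $F(\xi)=2|\xi|-1$ be the tent map. The first equation of (\ref{Fex}) gives
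\[
\xi_1=F(Y),\qquad\xi_{i+1}=F(\xi_i)+4^{i+1}\min(x_i,y_i)\quad(1\le i\le m-2).
\]
Let $F^{m-1}$ be the $(m-1)$-fold iterate of $F$. Since $F$ is $2$-Lipschitz, we obtain
\[
\bigl|\xi_{m-1}-F^{m-1}(Y)\bigr|\le\sum_{i=1}^{m-2}2^{m-2-i}\,4^{i+1}\,4^{-m}<\frac12.
\]
The function $F^{m-1}$ takes the values $1$ and $-1$ alternately at the $2^{m-3}+1$ multiples of $2^{2-m}$ in $[\frac12,1]$. Along the polygonal line, $Y$ passes through these values in decreasing order. So $\xi_{m-1}$ changes sign at least $2^{m-3}$ times. It is an affine function, so each segment accounts for at most one change of sign.
\end{proof}

Part (a) makes no assumption on the directions or the step lengths. It therefore applies to every function used in Darvay's technique, and in particular to every power $t^{r/2}$, as long as the method stays in $\mathcal N(c)$. The vector $q$ is chosen after the weights, so the statement does not cover weights that depend on $q$.

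\section{General conclusion}\label{s5}

In this paper, we have shown that an algebraic transformation can reduce the complexity of an interior point method from exponential to polynomial, when it is applied to the complementarity condition itself. We have also shown that the transformation does not have to be guessed, since one algorithm solves every sufficient (LCP) with $K^*\poly(L)$ Newton systems. Its polynomial factor is large, and the known methods are faster when the classical handicap is small. We do not prove any polynomial bound on $K^*$ for general sufficient matrices, so the polynomial solvability of all sufficient problems is not settled here.

\begin{thebibliography}{99}

\bibitem{cx} X.~Chen and S.~Xiang. Computation of error bounds for $P$-matrix linear complementarity problems. \emph{Math. Program.}, 106:513--525, 2006.

\bibitem{cps} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

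\bibitem{dhnv} D.~Dadush, S.~Huiberts, B.~Natura, and L.~A. V\'egh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. \emph{Math. Program.}, 204:135--206, 2024.

\bibitem{darvay} Zs.~Darvay. New interior point algorithms in linear programming. \emph{Adv. Model. Optim.}, 5(1):51--92, 2003.

\bibitem{dpt} Zs.~Darvay, I.-M. Papp, and P.-R. Tak\'acs. Complexity analysis of a full-Newton step interior-point method for linear optimization. \emph{Period. Math. Hungar.}, 73:27--42, 2016.

\bibitem{deklerk} E.~de Klerk and M.~E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. \emph{Math. Program.}, 129:383--402, 2011.

\bibitem{hrt} D.~den Hertog, C.~Roos, and T.~Terlaky. Inverse barrier methods for linear programming. \emph{RAIRO Rech. Op\'er.}, 28:135--163, 1994.

\bibitem{nv} M.~E.-Nagy and L.~A. V\'egh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

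\bibitem{irt} T.~Ill\'es, P.~R. Rig\'o, and R.~T\"or\"ok. Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. \emph{J. Optim. Theory Appl.}, 202:27--49, 2024.

\bibitem{jrtv} B.~Jansen, C.~Roos, T.~Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. \emph{Ann. Oper. Res.}, 62:197--231, 1996.

\bibitem{karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.

\bibitem{kn} B.~Kheirfam and A.~Nasrollahi. A full-Newton step interior-point method based on a class of specific algebra transformation. \emph{Fund. Inform.}, 163:325--337, 2018.

\bibitem{kmny} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Lecture Notes in Computer Science 538, Springer, 1991.

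\bibitem{kmb} A.~Kraria, B.~Merikhi, and D.~Benterki. Primal-dual interior-point algorithm for linearly constrained convex optimization based on a parametric algebraic transformation. arXiv preprint, March 2024.

\bibitem{mvv} H.~Ma, L.~A. V\'egh, and A.~Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

\bibitem{rump} S.~M. Rump. Theorems of Perron--Frobenius type for matrices without sign restrictions. \emph{Linear Algebra Appl.}, 266:1--42, 1997.

\bibitem{valiaho} H.~V\"aliaho. $P_*$-matrices are just sufficient. \emph{Linear Algebra Appl.}, 239:103--108, 1996.

\end{thebibliography}

\end{document}
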